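# Smart Detection Reduces Oracle Attacks to Passive Observation for Randomized Polynomial Detectors with Strongly Log-Concave Keys

Claude

*Autonomous unpublished manuscript*

***Abstract*—A smart detector stops answering when its queries look like an oracle attack. Tests designed for particular patterns, such as line searches, leave open what other patterns can achieve. We bound all attacks at once for binary detectors on the unit ball of $\mathbb R^L$ whose score is a public function plus a secret polynomial of fixed degree $p$. We assume a strongly log-concave key, a logistic randomization of the threshold at a fixed scale, and legal queries drawn i.i.d., independently of the key, from any law that the defender can sample. For polynomially many queries $N$, we construct a metadetector with small false positive probability under which every adaptive attack is matched by a passive observer of $O(N\log^pL)$ legal queries. The error in score is $\varepsilon\sqrt L$ per unit of distortion, for any fixed $\varepsilon>0$, where $\sqrt L$ is the order of the slope of a detector with a standard Gaussian key. The test runs in polynomial time for smooth priors. No metadetector can prevent the passive use of $N$ queries, so the sample size is optimal up to the polylogarithmic factor. For an explicit family of detectors, the test raises the cost of an attack from at most $L$ queries to $L^{p-o(1)}$. For Gaussian keys and Gaussian-noise soft outputs, a test on the Gram matrix of the queries attains the minimax gradient leakage up to $O(\sqrt{L\log L})$, on a scale of $L$.**

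***Index Terms*—Adversarial signal processing, oracle attacks, metadetection, stateful defenses, partial trace, matrix concentration.**

## I. Introduction

Whoever can query a binary detector can try to learn the orientation of its decision boundary, and then cross that boundary with little distortion. This is the principle of the sensitivity attack in watermarking [2] and of many black-box attacks on classifiers. A curved boundary offers little protection, since its local orientation can be estimated in the same way [3].

### A. What a smart detector should guarantee

A smart detector [4] adds a second test, the *metadetector*, which decides whether the queries are malicious. Tondi, Comesaña-Alfaro, Pérez-González and Barni [1] showed that spectral statistics of the query covariance matrix expose line searches, even among many dummy queries. They also pointed out that each refinement of the test invites a new attack, and they left the resulting dynamic game for future work.

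One strategy in this game is always available. The attacker can submit legal queries, fit a surrogate to the answers, and attack the surrogate. We call this a *passive* attack. The most that a metadetector can guarantee is that nothing else works appreciably better.

There are three obstacles to such a guarantee. The defender does not know which content is being attacked, and there are exponentially many candidates. Useful queries need not be aligned or close to one another. Finally, legal traffic may have clusters and correlations of its own.

### B. Contribution

We obtain this guarantee for randomized polynomial detectors with strongly log-concave keys and i.i.d. legal traffic.

1. **All attacks reduce to passive ones (Theorem 1).** One test handles all strategies, targets and distortion constraints, including computationally unbounded attackers. For fixed degree, fixed randomization and polynomial $N$, a passive observer needs only a polylogarithmic factor more samples to match any attack, within $\varepsilon\sqrt L$ per unit of distortion.
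2. **A curved boundary helps once it is monitored (Theorem 2).** For random multilinear detectors of degree $p$ with uniform binary traffic, $L$ queries suffice without a metadetector. Against the best metadetector, the attack costs $L^p$ queries up to logarithmic factors.
3. **A case with no loss in sample size (Theorem 3).** For Gaussian keys and soft outputs, a closed-form test limits the leakage about every gradient to that of the *same* number of legal queries, up to $O(\sqrt{L\log L})$.

The main test follows the movements of the posterior mean of the key. We show that after a legal reference sample, further legal queries move it little in every direction. A useful attack must instead move it in many of the $L$ directions that make up the gradient at some point. A partial trace detects this for all points at once.

Section II reviews earlier work and Section III gives the model. Section IV defines the metadetector, and Section V analyzes it. Section VI treats the two special cases, and Section VII concludes.

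## II. Prior art

Randomizing the threshold is an early countermeasure [6]. The metadetectors of [4], [5] count queries close to the boundary, and those of [1], [4] look for line searches. Their analyses assume a model for the attacking queries. The boundary test was carried over to machine learning in [7].

In machine learning, metadetectors are called *stateful defenses*. Tests based on the similarity of queries [8] were defeated by adaptive attacks [9], and their trade-offs against Gaussian probing were studied in [10]. Monitoring how much a user could have learned was proposed in [11], and a kernel two-sample test against benign traffic was evaluated in [12]. Our tests share these two ideas. Khilar [13] studies the limits of traffic monitoring, including the undetectability of traffic that has the legal law.

Provable results exist in other models. Karchmer [14] gives cryptographic obstacles to efficient monitors of model extraction. Ghazi, Manurangsi and Steinke [15] strengthen those obstacles and give a computationally secure defense for hashed parities. Lee and Chang [16] construct a cryptographic watermark that resists non-adaptive detector queries. We know of no earlier efficient monitor that reduces all adaptive evasion attacks on a general class of nonlinear detectors to passive ones.

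Several ideas in the proofs come from elsewhere.

- Lemma 3 is an operator-norm relative of the pinning lemma [17]. Its use with a reference sample resembles leverage estimation by uniform sampling [18].
- Lemma 4 adapts Aden-Ali's PAC-Bayesian proof [19] of Latała's tensor bound [20] to martingales, using a self-normalization from [21].
- Lemma 5 is a matrix, two-sample version of self-bounding concentration [22]. Related matrix inequalities and the semigroup method appear in [23], [24].

## III. Metadetection of arbitrary attacks

### A. Notation

Let $\mathbb B$ be the unit ball of $\mathbb R^L$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. Put
$$\mathbb H=\bigoplus_{k=0}^p(\mathbb R^L)^{\otimes k},\qquad d=\dim\mathbb H\le(L+1)^p .$$
An element of $\mathbb H$ is *symmetric* if each of its components is a symmetric tensor. Matrices defined on a subspace of $\mathbb H$ are extended by zero.

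Let $C_j:\mathbb H\to\mathbb H$ contract the first index of each component with the basis vector $e_j$, and annihilate the component of order zero. The *partial trace* of a matrix $A$ is
$$\mathcal T(A)=\sum_{j=1}^LC_jAC_j^T .$$
This linear map preserves $\preceq$. Since $\sum_jC_j^TC_j\preceq I$ and $C_jC_j^T\preceq I$,
$$\|\mathcal T(uu^T)\|\le|u|^2,\qquad \mathcal T(I)\preceq LI. \tag{1}$$
Let $v$ be a tensor product of $k-1$ vectors, where $1\le k\le p$. Let $v^{[j]}$ be obtained by inserting $e_j$ at a fixed position in that product. For symmetric $u$ the position is irrelevant, so
$$\sum_j\langle u,v^{[j]}\rangle^2=v^T\mathcal T(uu^T)v. \tag{2}$$

### B. Formalization of the metatest

Fix $a_0,\dots,a_p\ge0$ with $\sum_k a_k^2\le1$, and let $\Phi(y)=(a_ky^{\otimes k})_{k=0}^p$. Let $\mathcal W$ be a subspace of symmetric elements of $\mathbb H$, and let $\varphi(y)$ be the projection of $\Phi(y)$ onto $\mathcal W$. Then $|\varphi(y)|\le1$ on $\mathbb B$.

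*Definition 1 (Model of the detector):* The key $W\in\mathcal W$ has density proportional to $\exp(-|w|^2/2-U(w))$, with $U$ convex and twice continuously differentiable. The score is $f=f_W$, where
$$f_w(y)=h(y)+\langle w,\varphi(y)\rangle$$
and $h$ is any public continuous function. Given the key $w$, a query $y\in\mathbb B$ receives the answer $r=1$ with probability
$$q_w(y)=\big(1+e^{-f_w(y)/\sigma}\big)^{-1},$$
and $r=0$ otherwise. Thus the score is compared with a fresh logistic threshold of scale $\sigma\in(0,1]$.

*Definition 2 (Model of legal queries):* Legal queries are i.i.d. with an arbitrary law $\mu$ on $\mathbb B$, and are independent of the key. The false positive probability $P_F$ is the probability of an alarm during $N$ legal queries.

*Definition 3 (Model of attacking queries):* The attacker knows the model and the metadetector, but not the key. He chooses up to $N$ queries by any randomized adaptive rule. He receives no further answers after an alarm, but keeps what he has learned.

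Because the attacker may control the whole stream, Definition 3 includes dummy queries and traffic pooled over many accounts.

All probabilities include the draw of the key, and they may be conditional on public information. For example, conditioning a Gaussian watermark on published additively marked Gaussian hosts preserves Definition 1, and $\mu$ may then depend on those contents.

To fix the scale, take $h=0$ and $W$ standard Gaussian on all symmetric elements. At a unit vector $x$, we have $\mathrm E|\nabla f(x)|^2\ge L\sum_kka_k^2$. Knowledge of the key therefore allows the score to be changed at a rate of order $\sqrt L$ per unit of distortion. A direction chosen blindly gives a rate of order one.

## IV. Partial-trace metadetection

### A. The metadetector

Choose an integer $1\le K\le L$ and an error level $\alpha\in(0,1)$. Set
$$n=KN,\qquad \ell=\log(8dN^2L^2/\alpha),\qquad b=9\ell/\sigma^2 .$$
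The defender first draws $n$ legal queries and records the detector's answers to them. This *reference sample* may be disclosed to the attacker. Let $m_0$ be the posterior mean of the key given this sample. The *passive surrogate* is
$$g(y)=h(y)+\langle m_0,\varphi(y)\rangle .$$

Let $\mathcal F_t$ contain the reference sample, the first $t$ queries and answers $(y_s,r_s)$, and the coins used so far by the attacker and the metadetector. Let $m_t=\mathrm E[W\mid\mathcal F_t]$. When $y_t$ arrives, define
$$\bar q_t=\Pr\{r_t=1\mid\mathcal F_{t-1},y_t\},$$
$$u_t=\mathrm E[W\mid\mathcal F_{t-1},y_t,r_t=1]-\mathrm E[W\mid\mathcal F_{t-1},y_t,r_t=0].$$
After answering, the metadetector updates
$$Q_t=\sum_{s\le t}|r_s-\bar q_s|\,u_su_s^T,\qquad \Lambda_t=\max\Big\{\|Q_t\|,\ \frac KL\|\mathcal T(Q_t)\|\Big\}. \tag{3}$$
Each term of $Q_t$ records the direction in which an answer moved the estimate of the key, weighted by how unexpected the answer was.

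*Definition 4 (Partial-Trace Metadetector, PTM):* The PTM raises an alarm if $\Lambda_t>2b$, and does not if $\Lambda_t\le b$. In between, it may use any rule based on the transcript and its own coins.

The gap between the thresholds allows approximate computation. The PTM uses neither the key nor any knowledge of the target.

### B. Main result

Put
$$\Omega=\frac{15p^{5/2}}{\sigma}\sqrt{\ell\,\big(LK^{-1/p}+\ell\big)}. \tag{4}$$

**Theorem 1.** *Under Definitions 1–3, the PTM has the following properties.*

*(i) $P_F\le\alpha$.*

*(ii) For every attacker, and any two points $x,x'\in\mathbb B$ that he outputs after the interaction, with probability at least $1-\alpha$,*
$$\big|[f(x)-f(x')]-[g(x)-g(x')]\big|\le\Omega\,|x-x'|. \tag{5}$$

*(iii) Suppose that $\mu$ can be sampled and that $h,\varphi,\nabla U$ can be evaluated in polynomial time. Suppose also that $|\nabla U(0)|$ and $\sup\|\nabla^2U\|$ are polynomially bounded. Then a randomized implementation satisfies (i) and (ii) in time polynomial in $d$, $N$, $1/\sigma$ and $\log(1/\alpha)$.*

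For fixed $p,\sigma,\varepsilon$, and for $N$ and $1/\alpha$ polynomial in $L$, a choice $K=O(\log^pL)$ gives $\Omega\le\varepsilon\sqrt L$ for all large $L$.

The surrogate need not be accurate. When $n$ is much smaller than $\dim\mathcal W$, the function $f-g$ may have slopes of order $\sqrt L$. The theorem says that the attacker cannot find them.

To express this as a game, let $\mathcal A\subset\mathbb B$ be a nonempty compact set of admissible forgeries, such as a distortion ball in any norm around any content. The attacker succeeds at level $s$ if he outputs $\hat x\in\mathcal A$ with $f(\hat x)\le s$. Let $P_{\rm pas}(m,s)$ be the best success probability of an observer of $m$ legal queries and their answers.

**Corollary 1.** *For every $\mathcal A$ and $s$, every attack on the PTM succeeds with probability at most*
$$P_{\rm pas}(KN,\ s+\Omega\operatorname{diam}\mathcal A)+\alpha .$$
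*Against any metadetector with $P_F\le\alpha$, even one that knows the key and $\mathcal A$, the best success probability is at least $P_{\rm pas}(N,s)-\alpha$.*

*Proof:* A minimizer $x^*$ of $g$ on $\mathcal A$ depends only on the reference sample. Applying (5) to $(x^*,\hat x)$ gives $f(x^*)\le f(\hat x)+\Omega\operatorname{diam}\mathcal A$ with probability at least $1-\alpha$. For the converse, the attacker submits $N$ legal queries, all of which are answered with probability at least $1-\alpha$. ∎

## V. Analysis of the metadetector

We prove (i) and (ii) with error at most $\alpha/2$. The other half is reserved for the implementation.

### A. Preliminaries

We use the Brascamp–Lieb inequality [25]. Under a probability density $e^{-V}$ with $\nabla^2V\succ0$, every smooth $G$ of finite variance satisfies
$$\operatorname{Var}G\le\mathrm E\big[\nabla G^T(\nabla^2V)^{-1}\nabla G\big]. \tag{6}$$
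If $\nabla^2V\succeq I$, the covariance matrix is therefore at most $I$. The same holds for every exponential tilt of the density, which gives
$$\log\mathrm E\,e^{\langle\xi,W-\mathrm EW\rangle}\le|\xi|^2/2. \tag{7}$$

Given the past, the choice of a query and the decision of the PTM are independent of the key. Hence the posterior is proportional to the prior times the likelihoods of the answers, whatever the attack. Put
$$v_w(y)=\sigma^{-1}\sqrt{q_w(y)(1-q_w(y))}\;\varphi(y),\qquad |v_w(y)|^2\le\frac1{4\sigma^2}.$$
Either answer to $y$ adds $v_w(y)v_w(y)^T$ to the Hessian of the negative log-density. So (6) and (7) apply to every posterior.

**Lemma 1.** *We have $m_t-m_{t-1}=(r_t-\bar q_t)u_t$ and $|u_t|\le1/\sigma$. Under the posterior at time $t-1$,*
$$\operatorname{Cov}(W,q_W(y_t))=\bar q_t(1-\bar q_t)u_t .$$

*Proof:* Call this covariance $c$. By Bayes' rule, the two possible new means are $m_{t-1}+c/\bar q_t$ and $m_{t-1}-c/(1-\bar q_t)$. This proves both identities.

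The posterior after the answer 1 is the posterior after the answer 0, tilted by $\exp(\langle w,\varphi(y_t)\rangle/\sigma)$. Multiply this exponent by $s\in[0,1]$. The derivative of the mean in $s$ is a covariance matrix, which is at most $I$, applied to $\varphi(y_t)/\sigma$. Integrating gives $|u_t|\le1/\sigma$. ∎

The next lemma is a standard matrix Chernoff bound.

**Lemma 2.** *Let $X_t$ be a finite adapted sequence of matrices of order at most $d$, with $0\preceq X_t\preceq RI$. Let $\bar X_t$ be the conditional mean of $X_t$ given the past. Each of the following fails with probability at most $de^{-\ell}$:*
$$\sum X_t\preceq2\sum\bar X_t+R\ell I,\qquad \sum\bar X_t\preceq2\sum X_t+2R\ell I .$$

*Proof:* For bounded adapted symmetric matrices $Z_t$, Tropp [26] shows that
$$\mathrm E\operatorname{tr}\exp\sum_t\big(Z_t-\log\mathrm E_{t-1}e^{Z_t}\big)\le d .$$
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\log\mathrm E_{t-1}e^{X_t/R}\preceq2\bar X_t/R$ and $\log\mathrm E_{t-1}e^{-X_t/R}\preceq-\bar X_t/(2R)$. Take $Z_t=\pm X_t/R$, and use the monotonicity of the trace exponential and Markov's inequality. ∎

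### B. False positive probability

Fix a posterior $\pi$, and let $H(w)$ be the Hessian of its negative log-density. Write $\bar q(y)$ and $u(y)$ for the quantities of Section IV-A when the next query is $y$. Define
$$A_\pi=\int\bar q(1-\bar q)\,uu^T\,d\mu,\qquad J(w)=\int v_wv_w^T\,d\mu .$$
The expected increment of $Q_t$ under a legal query is $2A_\pi$.

**Lemma 3.** *If $J(w)\preceq\rho H(w)$ outside a set of $\pi$-probability $\delta$, then*
$$A_\pi\preceq\Big(\rho+\frac{\sqrt\delta}{4\sigma^2}\Big)I .$$

*Proof:* Fix a unit vector $e$. Put $a(y)=\langle e,u(y)\rangle$ and $G(w)=\int a\,q_w\,d\mu$. By Lemma 1,
$$S:=e^TA_\pi e=\int a^2\bar q(1-\bar q)\,d\mu=\operatorname{Cov}_\pi(\langle e,W\rangle,G(W)).$$
Since $\operatorname{Var}_\pi\langle e,W\rangle\le1$, we get $S^2\le\operatorname{Var}_\pi G$.

Let $S(w)=\int a^2q_w(1-q_w)\,d\mu$. Concavity of $q(1-q)$ gives $\mathrm E_\pi S(W)\le S$, and Lemma 1 gives $S(w)\le1/(4\sigma^2)$. Moreover,
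$$\nabla G(w)=\int a\sqrt{q_w(1-q_w)}\,v_w\,d\mu ,$$
so $\nabla G\,\nabla G^T\preceq S(w)J(w)$ by the Cauchy–Schwarz inequality.

Outside the exceptional set, this yields $\nabla G^TH^{-1}\nabla G\le\rho S(w)$. On that set, the same quantity is at most $1/(16\sigma^4)$, because $J\preceq I/(4\sigma^2)$ and $H\succeq I$. Now (6) gives $S^2\le\rho S+\delta/(16\sigma^4)$, which implies the claim. ∎

*Proof of Theorem 1(i):* Let $z_1,\dots,z_n$ be the reference queries. They remain i.i.d. when we condition on $W$. Apply the second inequality of Lemma 2 with $R=1/(4\sigma^2)$, and use $\ell/\sigma^2\ge2$. Outside an event $\mathcal E$ of probability at most $de^{-\ell}$,
$$J(W)\preceq\frac{\ell}{\sigma^2n}\Big(I+\sum_{i=1}^nv_W(z_i)v_W(z_i)^T\Big). \tag{8}$$
The matrix in parentheses is a lower bound on the Hessian, at $W$, of every later posterior.

Let all $N$ legal queries be answered, regardless of alarms. The posterior probability $\delta_t=\Pr\{\mathcal E\mid\mathcal F_t\}$ is a nonnegative martingale. By the maximal inequality, $\delta_t\le n^{-2}$ for all $t$, except with probability $n^2de^{-\ell}\le\alpha/8$. In that case Lemma 3 gives $A_\pi\preceq2\ell I/(\sigma^2n)$ at every step.

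The increments $X_t=Q_t-Q_{t-1}$ then satisfy
$$\sum_t\mathrm E[X_t\mid\mathcal F_{t-1}]\preceq\frac{4\ell}{\sigma^2K}I. \tag{9}$$
By Lemma 1 and (1), both $X_t$ and $\mathcal T(X_t)$ have norm at most $\sigma^{-2}$. Apply Lemma 2 to these two sequences, and use (9) and (1). Except with a further probability $2de^{-\ell}\le\alpha/4$,
$$\|Q_N\|\le\frac{8\ell}{\sigma^2K}+\frac\ell{\sigma^2}\le b,\qquad \|\mathcal T(Q_N)\|\le\frac{8\ell L}{\sigma^2K}+\frac\ell{\sigma^2}\le\frac{bL}K. \tag{10}$$
Since $\Lambda_t$ is nondecreasing, no alarm occurs. ∎

### C. What an attacker can learn

The next lemma turns the two eigenvalue bounds into a bound that is uniform over the ball. It makes no assumption on how the queries are chosen from the past.

**Lemma 4.** *Let $\tau$ be a bounded stopping time. Outside an event of probability $pe^{-\ell}$, the inequality $\Lambda_\tau\le3b$ implies that $y\mapsto\langle m_\tau-m_0,\varphi(y)\rangle$ is $\frac45\Omega$-Lipschitz on $\mathbb B$.*

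*Proof:* Write $M=m_\tau-m_0$ and $Q=Q_\tau$.

*Step 1: an exponential bound.* For every real $s$, we have $e^{s-s^2/2}\le1+s+s^2/2$. Indeed, the difference of the logarithms vanishes at zero, and its derivative has the sign of $s$. Thus any centered random variable $Y$ of finite variance satisfies
$$\mathrm E\exp\big(Y-\tfrac12(Y^2+\mathrm EY^2)\big)\le1 .$$
Apply this conditionally to $Y=(r_t-\bar q_t)\langle u_t,\xi\rangle$. For $r\in\{0,1\}$ we have $(r-\bar q)^2+\bar q(1-\bar q)=|r-\bar q|$. Optional stopping therefore gives, for each fixed $\xi\in\mathbb H$,
$$\mathrm E\,e^{Z(\xi)}\le1,\qquad Z(\xi)=\langle M,\xi\rangle-\tfrac12\xi^TQ\xi. \tag{11}$$

*Step 2: Gaussian smoothing.* Fix $1\le k\le p$, and set
$$\beta=2kLK^{-1/k},\qquad \lambda=\sqrt{(k\beta/2+\ell)/(4b)} .$$
Let $\nu_0$ be the law of independent vectors $\zeta_1,\dots,\zeta_k\sim\mathcal N(0,I/\beta)$, and write $\zeta=\zeta_1\otimes\dots\otimes\zeta_k$. By (11), Fubini's theorem and Markov's inequality, except with probability $e^{-\ell}$,
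$$\int e^{Z(\lambda\zeta)}d\nu_0\le e^\ell .$$

Work on this event, and take any $x_1,\dots,x_k\in\mathbb B$. Let $\nu$ be obtained from $\nu_0$ by moving the mean of each $\zeta_i$ to $x_i$. Then $\mathrm{KL}(\nu\|\nu_0)\le k\beta/2$. The variational inequality $\int F\,d\nu\le\mathrm{KL}(\nu\|\nu_0)+\log\int e^Fd\nu_0$ gives
$$\lambda\langle M,x_1\otimes\dots\otimes x_k\rangle\le\frac{k\beta}2+\ell+\frac{\lambda^2}2\int\zeta^TQ\zeta\,d\nu. \tag{12}$$

*Step 3: use of the partial trace.* Suppose that $\Lambda_\tau\le3b$. The quadratic form of $Q$ at $x_1\otimes\dots\otimes x_k$ is then at most $3b$.

Replace the factors $x_i$ by $\zeta_i$, one at a time. The cross terms have mean zero. As $Q$ is a nonnegative combination of matrices $uu^T$ with $u$ symmetric, (2) shows that step $i$ raises the expected quadratic form by $\beta^{-1}\mathrm E_\nu[v^T\mathcal T(Q)v]$. Here $v$ is the product of the other $k-1$ factors, so $\mathrm E_\nu|v|^2\le(1+L/\beta)^{i-1}$. Consequently,
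$$\int\zeta^TQ\zeta\,d\nu\le3b+\frac{3bL}{K\beta}\sum_{i=1}^k\Big(1+\frac L\beta\Big)^{i-1}\le3b+\frac{3b}K\Big(1+\frac L\beta\Big)^k\le8b .$$
The last step uses $(1+L/\beta)^k\le K(1+\frac1{2k})^k\le K\sqrt e$.

Substituting in (12), we obtain simultaneously for all $x_1,\dots,x_k\in\mathbb B$,
$$|\langle M,x_1\otimes\dots\otimes x_k\rangle|\le4\sqrt{b(k^2LK^{-1/k}+\ell)}\le4p\sqrt{b(LK^{-1/p}+\ell)}. \tag{13}$$
The absolute value is justified by replacing $x_1$ with $-x_1$.

*Step 4: summation over degrees.* The tensor $x^{\otimes k}-x'^{\otimes k}$ is a sum of $k$ products, each having one factor $x-x'$ and all other factors in $\mathbb B$. Also, $\langle M,\varphi\rangle=\langle M,\Phi\rangle$ and $\sum_kka_k\le p^{3/2}$. A union bound over $k$ in (13) gives the Lipschitz constant $4p^{5/2}\sqrt{b(LK^{-1/p}+\ell)}=\frac45\Omega$. ∎

*Proof of Theorem 1(ii):* Let $\tau$ be the number of answered queries. One answer raises $\Lambda_t$ by at most $\sigma^{-2}$, so $\Lambda_\tau\le2b+\sigma^{-2}\le3b$. Decompose
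$$f-g=\langle m_\tau-m_0,\varphi\rangle+\langle W-m_\tau,\varphi\rangle .$$
Lemma 4 controls the first term.

Given $\mathcal F_\tau$ and the attacker's remaining coins, the points $x,x'$ are fixed and the key satisfies (7). Except with probability $2e^{-\ell}$, we therefore have
$$|\langle W-m_\tau,\varphi(x)-\varphi(x')\rangle|\le\sqrt{2\ell}\,p^{3/2}|x-x'|\le\tfrac15\Omega|x-x'| .$$
The total error probability is at most $(p+2)e^{-\ell}\le\alpha/2$. ∎

### D. Computational cost

*Proof of Theorem 1(iii):* Every posterior has a potential whose Hessian lies between $I$ and a polynomially bounded multiple of $I$. Its mode can be approximated by gradient descent. Langevin Monte Carlo samples such a law within total variation $\delta$, in time polynomial in the dimension, the Hessian bound and $1/\delta$ [27].

All posterior covariances are at most $I$. Coordinatewise medians of sample means therefore estimate all the $\bar q_t$ and $u_t$ to any prescribed inverse-polynomial accuracy, with total failure probability at most $\alpha/2$. This determines each $\Lambda_t$ within $b/2$. Raising the alarm when the estimate exceeds $3b/2$ then complies with Definition 4. ∎

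## VI. Limiting performance in two special cases

### A. The cost of attacking a detector of degree $p$

Let $\mu$ be uniform on $\{\pm L^{-1/2}\}^L$, let $D=\binom Lp$, and take
$$f(y)=\sqrt{p!}\sum_{|S|=p}W_S\prod_{j\in S}y_j ,$$
with independent standard Gaussian coefficients $W_S$. This is Definition 1 with $h=0$, $U=0$, $a_p=1$, and $\mathcal W$ the space of multilinear symmetric tensors of order $p$. The *slope* of an attack that outputs $x\ne x'$ is $|f(x)-f(x')|/|x-x'|$.

**Theorem 2.** *Fix $p\ge2$, $\sigma$, $\alpha$ and $\varepsilon>0$. There are constants $c=c(p)>0$ and $c'=c'(p,\sigma,\alpha,\varepsilon)>0$ such that the following hold for large $L$.*

*(a) Without a metadetector, $L$ queries give slope at least $c\sqrt L$ with probability at least $c$.*

*(b) If $N\le c'L^p/\log^{2p}L$, the PTM with a suitable $K$ holds every attack to slope at most $\varepsilon\sqrt L$ with probability at least $1-2\alpha$.*

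*(c) Against any metadetector with $P_F\le\alpha$ on $N=D$ queries, some attack has slope at least $c\sqrt L$ with probability at least $c-\alpha$.*

*Proof of (b):* Choose $K$ of order $\log^pL$ so that $2\Omega\le\varepsilon\sqrt L$, and choose $c'$ so that $K^2N\le D$. By (5), it suffices to show that $g$ is $\Omega$-Lipschitz with probability at least $1-\alpha$.

Apply the construction (3) to the $n$ reference queries themselves, starting from the prior, whose mean is zero. Orthogonality of the monomials gives $J(w)\preceq I/(4\sigma^2D)$ for every $w$. By Lemma 3 with $\delta=0$, the conditional mean increments sum to at most $nI/(2\sigma^2D)\preceq I/(2\sigma^2K)$.

Thus (9) holds for this sequence, and (10) follows except with probability $2de^{-\ell}$. Lemma 4 gives the Lipschitz bound, with total error at most $(2d+p)e^{-\ell}\le\alpha$.

*Proof of (a) and (c):* Fix $x$ in the support of $\mu$. On this support, $|\varphi|^2=\gamma^2:=p!D/L^p$, which lies in $[\frac12,1]$ for large $L$. Also $\sum_j|\partial_j\varphi(x)|^2=pL\gamma^2$.

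For a query $y$ in the support, Gaussian regression gives
$$\mathrm E[(2r-1)W\mid y]=c_0\varphi(y),\qquad c_0=\gamma^{-1}\mathrm E\Big[G\tanh\frac{\gamma G}{2\sigma}\Big], \tag{14}$$
where $G\sim\mathcal N(0,1)$. As $\sigma\le1$, the constant $c_0$ is bounded below by a positive absolute constant.

In both cases we construct a vector $\hat v$ with
$$\mathrm E|\hat v|^2=O_p(1),\qquad \mathrm E\langle\hat v,\nabla f(x)\rangle\ge c_1(p)\sqrt L. \tag{15}$$

For (a), form each of $L$ queries by flipping the signs of $x$ independently with probability $1/4$. The vector $\xi_t=\sqrt{4L/3}\,(y_t-x/2)$ has independent centered coordinates of unit variance. Put $\hat v=L^{-1}\sum_t(2r_t-1)\xi_t$. Bessel's inequality gives $|\mathrm E[\hat v\mid W]|\le1$, so $\mathrm E|\hat v|^2\le2$. By multilinearity,
$$\mathrm E[\xi_{t,j}\,\varphi(y_t)]=2^{1-p}\sqrt{3/(4L)}\;\partial_j\varphi(x).$$
Together with (14), this proves (15).

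For (c), submit $D$ legal queries and put
$$\hat w_S=D^{-1}\sum_t(2r_t-1)\prod_{j\in S}\operatorname{sign}y_{t,j}.$$
We compute as if all queries were answered, which costs probability at most $\alpha$. Invariance under sign changes and permutations of the coordinates makes $\mathrm E\,\hat w\hat w^T$ a multiple of the identity. Its trace is at most 2, again by Bessel's inequality. By (14), $\mathrm E\,\hat wW^T=c_0\gamma D^{-1/2}I$. Hence $\hat v=\sqrt{D/L}\,\nabla_x\langle\hat w,\varphi(x)\rangle$ satisfies (15).

Finally, let $e=\hat v/|\hat v|$, with $e$ an arbitrary unit vector if $\hat v=0$. By (15) and the Cauchy–Schwarz inequality, $\mathrm E\langle e,\nabla f(x)\rangle^2\ge c_2(p)L$. Since $\mathrm E|\nabla f(x)|^4\le3(pL)^2$, the Paley–Zygmund inequality shows that $|\langle e,\nabla f(x)\rangle|$ is at least a constant times $\sqrt L$, with constant probability.

The attacker outputs $x/2$ and $x/2+\delta e$. As $\delta\to0$, the slope tends to $2^{1-p}|\langle e,\nabla f(x)\rangle|$, so a sufficiently small $\delta$ proves both claims. ∎

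### B. A Gram-matrix test for Gaussian keys

Now let $W$ be standard Gaussian on all symmetric elements of $\mathbb H$, so that $\varphi=\Phi$. Let the oracle return the soft output $f(y)+\sigma G$, with fresh $G\sim\mathcal N(0,1)$. The legal law $\mu$ is again arbitrary.

Define the *leakage* of an attack at $x\in\mathbb B$ by
$$\mathcal L(x)=\mathrm E\,\big|\mathrm E[\nabla(f-h)(x)\mid\text{attacker's view}]\big|^2 .$$
Let $\mathcal L_N(x)$ be the leakage of $N$ legal queries with their soft outputs. Full knowledge of the key gives leakage at most $p^2L$, and at least $L\sum_k ka_k^2$ at unit vectors.

For a batch $Y$, put
$$\Sigma_Y=\sigma^{-2}\sum_{y\in Y}\Phi(y)\Phi(y)^T,\qquad F(Y)=\mathcal T\big(I-(I+\Sigma_Y)^{-1}\big).$$
The defender draws a batch $Y'$ of $N$ legal queries, whose answers are not needed, and fixes $\epsilon\in(0,1]$. He refuses a query and raises the alarm if the enlarged batch $Y$ would violate
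$$F(Y)\preceq(1+\epsilon)F(Y')+b'I,\qquad b'=\frac{192}{\epsilon\sigma^2}\log\frac d\alpha. \tag{16}$$

Like the practical tests in [1], this test is spectral and uses only inner products. Let $\kappa(s)=\sum_ka_k^2s^k$ and $\kappa_1(s)=\sum_{k\ge1}a_k^2s^{k-1}$, both applied entrywise to matrices. Let $G_Y$ be the Gram matrix of $Y$, and let $B_Y=G_Y\circ(\kappa(G_Y)+\sigma^2I)^{-1}$, where $\circ$ is the entrywise product.

We have $C_j\Phi(y)=y_j\chi(y)$, where $\chi(y)=(a_ky^{\otimes(k-1)})_{k\ge1}$. By the matrix inversion lemma, $F(Y)=\sum_{i,l}(B_Y)_{il}\chi(y_i)\chi(y_l)^T$. The nonzero eigenvalues of $F(Y)-(1+\epsilon)F(Y')$ are therefore those of
$$\kappa_1(G_{Y\cup Y'})\cdot\operatorname{diag}\big(B_Y,\,-(1+\epsilon)B_{Y'}\big),$$
a matrix of order at most $2N$.

**Theorem 3.** *In this Gaussian model, the test (16) has $P_F\le\alpha$, and every attack satisfies*
$$\mathcal L(x)\le(1+\epsilon)\mathcal L_N(x)+p^2b'\qquad\text{for all }x\in\mathbb B .$$
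*Against any metadetector with $P_F\le\alpha$, the passive attack has $\mathcal L(x)\ge\mathcal L_N(x)-\sqrt{3\alpha}\,p^2L$.*

For fixed $p$ and $\sigma$, take $\alpha=L^{-2}$ and $\epsilon=\sqrt{(\log L)/L}$. The minimax leakage is then $\mathcal L_N(x)+O(\sqrt{L\log L})$, uniformly in $N$, $\mu$ and $x$.

The proof rests on a concentration inequality.

**Lemma 5.** *Let $F$ be a bounded, positive semidefinite $d\times d$ matrix function of finitely many independent variables. Suppose that there are matrices $\Delta_i$ such that $F-\Delta_i$ does not depend on the $i$-th variable and, for some $c\ge1$,*
$$0\preceq\Delta_i\preceq I,\qquad\sum_i\Delta_i\preceq cF .$$
*Let $F'$ be an independent copy of $F$, let $\epsilon\in(0,1]$, and put $\theta=\epsilon/(96c)$. Then*
$$\mathrm E\operatorname{tr}\exp\big(\theta(F-(1+\epsilon)F')\big)\le d .$$

*Proof:* Keep each variable with probability $e^{-t}$ and resample it otherwise. Let $F_t$ be the average of $F$ over this operation. Then $\partial_tF_t=-\sum_i(F_t-\mathrm E_iF_t)$, where $\mathrm E_i$ integrates out the $i$-th variable.

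Let $\Delta_{t,i}$ be the corresponding average of $\mathbf 1\{i\text{ is kept}\}\Delta_i$. The difference $F_t-\Delta_{t,i}$ does not depend on variable $i$, and
$$0\preceq\Delta_{t,i}\preceq e^{-t}I,\qquad\sum_i\Delta_{t,i}\preceq cF_t .$$
Define $F'_t$ in the same way, and set
$$X_t=\theta\Big[\big(1+\tfrac\epsilon2\big)(F_t-F'_t)-\tfrac\epsilon2e^{-t}(F_t+F'_t)\Big].$$
Then $X_0=\theta(F-(1+\epsilon)F')$ and $X_\infty=0$. It suffices to show that $\mathrm E\operatorname{tr}e^{X_t}$ is nondecreasing. Its derivative is
$$\tfrac{\theta\epsilon}2e^{-t}\,\mathrm E\operatorname{tr}(F_t+F'_t)e^{X_t}-\sum_i\mathrm E\operatorname{tr}(X_t-\mathrm E_iX_t)e^{X_t}, \tag{17}$$
where $i$ now ranges over the variables of both copies.

Fix $i$, and write $X_t=B\pm\Delta$, with $B$ independent of variable $i$. Here $\Delta$ is $\Delta_{t,i}$ times a positive constant at most $2\theta$. Both $\Delta$ and $\bar\Delta=\mathrm E_i\Delta$ have norm at most $\beta=2\theta e^{-t}\le\frac14$.

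For $Z\in\{\Delta,\bar\Delta\}$, put $\eta_Z(s)=\operatorname{tr}Ze^{B\pm s\Delta}$. In an eigenbasis of $B\pm s\Delta$, its derivative is $\pm\sum_{a,a'}Z_{aa'}\Delta_{aa'}\omega_{aa'}$, where $\omega_{aa'}$ is the logarithmic mean of the corresponding eigenvalues of $e^{B\pm s\Delta}$. The logarithmic mean is at most the arithmetic mean. By the Cauchy–Schwarz inequality,
$$|\eta_Z'|\le\big(\operatorname{tr}Z^2e^{B\pm s\Delta}\cdot\operatorname{tr}\Delta^2e^{B\pm s\Delta}\big)^{1/2}\le\beta\sqrt{\eta_Z\eta_\Delta}.$$

Let $\eta=\eta_\Delta+\eta_{\bar\Delta}$. Both derivatives are at most $\beta\eta$ in absolute value, so $\eta(s)\le2\eta(0)$ on $[0,1]$. The case $Z=\Delta$ also gives $\eta_\Delta(0)\le e^\beta\eta_\Delta(1)$. Since $\mathrm E_i\eta_\Delta(0)=\mathrm E_i\eta_{\bar\Delta}(0)$,
$$\big|\mathrm E_i\operatorname{tr}(X_t-\mathrm E_iX_t)e^{X_t}\big|=\big|\mathrm E_i[\eta_\Delta(1)-\eta_{\bar\Delta}(1)]\big|\le4\beta\,\mathrm E_i\eta(0)\le12\beta\,\mathrm E_i\operatorname{tr}\Delta e^{X_t}.$$
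The sum in (17) is thus at most $48c\theta^2e^{-t}\,\mathrm E\operatorname{tr}(F_t+F'_t)e^{X_t}$. As $48c\theta^2=\theta\epsilon/2$, the derivative is nonnegative. ∎

*Proof of Theorem 3:* Let $Y$ be a legal batch of size $N$. Put $R=(I+\Sigma_Y)^{-1}$ and $v_i=\Phi(y_i)/\sigma$, and let $R_i$ be the same inverse with $y_i$ omitted. The Sherman–Morrison formula gives
$$R_i-R=(1+v_i^TR_iv_i)\,Rv_iv_i^TR .$$
This matrix has rank at most one and lies between $0$ and $I$. Its sum over $i$ is at most $2\sigma^{-2}R\Sigma_YR\preceq2\sigma^{-2}(I-R)$.

By (1), Lemma 5 applies with $\Delta_i=\mathcal T(R_i-R)$ and $c=2/\sigma^2$. Markov's inequality shows that (16) fails with probability at most $de^{-\theta b'}=\alpha$. Since $F$ increases with the batch, all initial segments pass whenever the full batch does.

Now let $Y$ be the batch answered during any attack. Adaptivity does not change the form of the likelihood, so the posterior covariance on $\mathcal W$ is $(I+\Sigma_Y)^{-1}$. The posterior mean therefore has covariance $\mathrm E[I-(I+\Sigma_Y)^{-1}]$.

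For symmetric $u$, we have $\langle u,\partial_j\Phi(x)\rangle=\langle C_ju,\psi\rangle$, where $\psi=(ka_kx^{\otimes(k-1)})_{k\ge1}$ and $|\psi|\le p$. Hence
$$\mathcal L(x)=\mathrm E\,\psi^TF(Y)\psi,\qquad \mathcal L_N(x)=\mathrm E\,\psi^TF(Y')\psi .$$
The answered batch always satisfies (16), which proves the upper bound.

For the lower bound, the passive attacker uses the estimate based on all $N$ answers if there is no alarm, and zero otherwise. His mean square error exceeds the unmonitored one by at most
$$\mathrm E\big[|\nabla(f-h)(x)|^2\mathbf 1_{\rm alarm}\big]\le\sqrt{3\alpha}\,p^2L ,$$
by the Cauchy–Schwarz inequality and the Gaussian fourth-moment bound. Leakage equals the prior variance minus the minimum mean square error, so the claim follows. ∎

## VII. Conclusions

For randomized polynomial detectors with strongly log-concave keys, one metadetector bounds every adaptive strategy. With fixed degree, fixed randomization and polynomially many queries, passive observation is an optimal attack, up to a polylogarithmic factor in the sample size and an error of $\varepsilon\sqrt L$ per unit of distortion.

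The guarantee is an average over the key, and it does not protect what passive observation already reveals. It requires i.i.d. legal queries that are independent of the key given public information. It does not cover discrete keys, such as the binary watermark of [1], or detectors with no randomization. The PTM is polynomial in $L^p$, and we have not evaluated it experimentally. It remains open whether the polylogarithmic factor in Theorem 1 can be replaced by a constant depending on $p$, $\sigma$ and $\varepsilon$.
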